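# Unequal Code Lengths and the Order-Optimal Latency–Cost Tradeoff for Erasure-coded Storage on Identical Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiang, Lan, Aggarwal and Chen bounded the mean latency of erasure-coded storage through probabilistic scheduling, and minimized that bound plus storage cost to local optimality. This paper improves both steps.

First, we bound the latency of a central first-come-first-served scheduler for heterogeneous files and nodes, any placement, and any service times with finite variance. For a balanced $(n,k)$ system of identical nodes at load $\rho\ge k/n$, the bound is at most the true latency of every probabilistic scheduler.

Second, we determine the global optimum over codes, placements and policies up to constant factors. Consider $m\ge4k$ identical nodes with unit mean service time and finite third moment, and at least polynomially many equally popular files of $k$ chunks. Policies are non-anticipating and non-preemptive, and make no redundant reads. At storage overhead $\sigma$ with $\max\{1-\rho,C/k\}\le\sigma\le1$, the least mean latency has order
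$$M_k+\frac1\sigma+\frac{k}{m(1-\rho)},$$
where $M_k$ is the expected maximum of $k$ service times. Very unequal code lengths are necessary: if all lengths are $O(k)$, latency is at least of order $\sigma^{-1}\log(\sigma/(1-\rho))$.

## I. Introduction

### A. Motivation

A file stored with an $(n,k)$ MDS code can be read from any $k$ of its $n$ nodes. The other $n-k$ chunks cost storage, but they let a scheduler avoid busy nodes. Xiang et al. [1] asked how to choose code lengths, chunk placement and scheduling together so as to minimize latency plus cost.

Their latency bound is for a scheduler that picks $k$ nodes at random without looking at the queues. In a balanced system at load $\rho$, it grows like $\sqrt k/(1-\rho)$ and does not improve with $n$. Their algorithm finds a local optimum of this bound plus cost. This leaves open how much latency a given amount of storage can remove, and which codes achieve it.

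### B. Related Work

**Probabilistic scheduling.** The monograph [2] surveys refinements of [1]. For identical nodes chosen uniformly at random, Wang et al. [3] proved that treating the queues as independent gives an upper bound, and that it is asymptotically exact for $k=o(m^{1/4})$. Shah, Bouillard and Baccelli [4] showed that workload-aware dispatch improves on random dispatch under symmetric placement. Their explicit bounds are those of random dispatch. Corollary 1 below gives a limit on every bound obtained in this way.

**Central queues and mean-field analysis.** The scheduler of Section III is the MDS scheduler of Shah, Lee and Ramchandran [5], who analyzed it for homogeneous files and exponential service. Large symmetric systems are studied in [6]–[8].

The result closest to our tradeoff is due to Hellemans and Van Houdt [8]. With exponential service and infinitely many nodes, dispatch to the $k$ least loaded of $n$ random nodes gives a mean chunk wait asymptotic to $\frac{k}{n-k}\log\frac1{1-\rho}$ as $\rho\to1$. For $k=1$ they also show that mixing different values of $n$ leaves this limit dependent only on the mean of $n$. We show that mixing removes the logarithm once requests may be held back.

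**Flexibility and proof techniques.** Tsitsiklis and Xu obtain logarithmic delay by centralizing a fixed fraction of capacity [9]. They obtain vanishing delay by batching on graphs whose degree grows with system size [10]. Our mean code length stays bounded. Spencer, Sudan and Xu [11] remove a similar logarithm in admission control by using knowledge of future arrivals, which our scheduler does not have.

We borrow several tools: quadratic drift bounds [12], artificial jobs that keep servers busy [13], giving more choices to a shrinking remainder [14], and affine hashing [15].

### C. Our Contributions

(i) *A latency bound in the general model of [1].* Theorem 1 covers heterogeneous files and nodes and needs only second moments. In a balanced system of identical nodes with $\rho\ge k/n$, it shows that a whole request waits no longer on average than one job in an M/G/1 queue.

(ii) *A joint design.* Under the assumptions in the abstract, Theorem 2 constructs codes, a placement and a scheduler with latency $M_k+O(1/\sigma+k/(m(1-\rho)))$. For fixed $k$ and $\sigma$, latency stays bounded as $\rho\to1$, provided $m(1-\rho)$ stays bounded away from zero.

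(iii) *A matching converse.* For identical nodes and equally popular files, Theorem 3 covers all codes, placements and admissible policies. It also shows that code lengths $O(k)$ force the logarithm. The global optimum of latency plus cost follows up to constants, in the range given in Corollary 2.

## II. System Model

We use the model of [1]. There are $m$ nodes and $r$ files. File $i$ is stored with an $(n_i,k_i)$ MDS code on a set $\mathcal S_i$ of $n_i$ nodes, and $s_i=n_i-k_i$. Requests for the files form independent Poisson processes of rates $\lambda_i$, with sum $\hat\lambda$. Chunk service times are positive and independent. At node $j$ they are distributed as $X_j$, with mean $1/\mu_j$. Put
$$y=\max_j\ \mu_j\,\mathbb E[X_j^2]/2 .$$

**Definition 1 (Admissible scheduling).** An admissible policy (i) serves a request for file $i$ by reading exactly $k_i$ chunks at distinct nodes of $\mathcal S_i$; (ii) lets each node read one chunk at a time, without interruption; and (iii) bases its decisions only on the past and on private randomness. It may leave nodes idle.

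The system starts empty. For a process $Z$, write $\langle Z\rangle=t^{-1}\int_0^t\mathbb E Z(u)\,du$. Inequalities between such averages are understood up to $o(1)$ as $t\to\infty$. If $N$ is the number of unfinished requests, the mean latency is $\bar T=\limsup_t\langle N\rangle/\hat\lambda$, as in Little's law.

When nodes are identical and every $k_i=k$, we scale time so that $\mathbb EX=1$ and write
$$\rho=\hat\lambda k/m<1,\qquad \varepsilon=1-\rho,\qquad M_k=\mathbb E\max\{X^{(1)},\dots,X^{(k)}\},$$
for independent copies $X^{(1)},\dots,X^{(k)}$ of $X$. Every read draws a fresh service time. We may therefore attach $k$ such copies to each request and use them in the order in which its reads start. The latency of the request is at least their maximum. It is at most their maximum plus the time until its last read starts.

## III. Upper Bound: FCFS Scheduling

### A. FCFS scheduling

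A request for file $i$ is *eligible* at node $j$ if $j\in\mathcal S_i$, node $j$ has not started a read for it, and fewer than $k_i$ of its reads have started.

**Definition 2 (FCFS scheduling).** A free node starts a read for the oldest request eligible at it. Ties between nodes are broken by index.

Eligibility is never regained, so later requests do not affect earlier ones. Let $W_j(t)$ be the time that node $j$ still needs to finish all its reads for requests that arrived by time $t$. Node $j$ reaches a new request after $W_j$ time units. The request is therefore served by the $k_i$ nodes of $\mathcal S_i$ with the smallest $W_j$, although the policy never observes these values.

### B. Latency analysis and upper bound

As in [1], take numbers $\pi_{i,j}\in[0,1]$, zero for $j\notin\mathcal S_i$, such that
$$\sum_j\pi_{i,j}=k_i,\qquad \Lambda_j:=\sum_i\lambda_i\pi_{i,j}<\mu_j .$$
Here they serve only as a certificate, and the scheduler does not use them. Define
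$$\omega_j=\sum_{i:\,j\in\mathcal S_i,\ s_i\ge1}\lambda_i\frac{1-\pi_{i,j}}{s_i}+\sum_{i:\,j\in\mathcal S_i,\ s_i=0}\lambda_i .$$
Let $s_{\min}$ be the least positive $s_i$ (infinite if there is none), and let $\bar k=\sum_i\lambda_ik_i/\hat\lambda$. Let $\bar X_i$ be the largest value of $\mathbb E\max_{j\in\mathcal A}X_j$ over $k_i$-subsets $\mathcal A$ of $\mathcal S_i$.

**Theorem 1.** *If $y<\infty$, then for every such $\pi$, FCFS scheduling satisfies*
$$\bar T\le\sum_i\frac{\lambda_i}{\hat\lambda}\bar X_i+\bar k\,y\,\max\Big\{\frac1{s_{\min}},\ \max_j\frac{\omega_j}{\mu_j-\Lambda_j}\Big\}.$$

Call a placement *balanced* if $\sum_{i:j\in\mathcal S_i}\lambda_i$ is the same for all $j$.

**Corollary 1.** *Let the nodes be identical, with $y<\infty$, and let every $k_i=k$. For a balanced placement with a common length $n>k$, FCFS scheduling satisfies*
$$\bar T\le M_k+y\max\Big\{\frac k{n-k},\ \frac\rho{1-\rho}\Big\}.$$
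*For any codes and placement, every probabilistic scheduler has $\bar T\ge M_k+y\rho/(1-\rho)$.*

Both proofs are in Appendix A. For $\rho\ge k/n$ the two expressions coincide, so no analysis of probabilistic scheduling can give a smaller bound.

*Remark 1.* Take exponential service, a $(14,10)$ code and $\rho=0.9$. The bound of [1] is $(1+\sqrt{k-1})/(1-\rho)=40$. The independence bound of [3] is about $29.3$. Corollary 1 gives about $11.9$.

## IV. Joint Latency and Cost Optimization

### A. Formulation and optimal tradeoff

In this section nodes are identical, every $k_i=k$, and every $\lambda_i=\hat\lambda/r$. The *overhead* of a design is $\sum_i(n_i-k)/(rk)$. Let $T^*(\sigma)$ be the infimum of $\bar T$ over all codes, placements and admissible policies with overhead at most $\sigma$. Put $\gamma=\mathbb E[X^3]/3$. The letter $C$ denotes constants that depend only on $\gamma$; note that $1/4\le y^2\le\gamma$.

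**Theorem 2.** *Let $\gamma<\infty$, $m\ge4k$, $0<\sigma\le1$ and $r\ge Cm^7/(\sigma^2\varepsilon)$. Then*
$$T^*(\sigma)\le M_k+C\Big(\frac\chi\sigma+\frac k{m\varepsilon}\Big),$$
*where $\chi=1$ if $\sigma k\ge C$, and $\chi=\sqrt k$ otherwise.*

**Theorem 3.** *Let $y<\infty$. Every design with overhead at most $\sigma$ satisfies*
$$\bar T\ge\max\Big\{M_k,\ \frac k{2m\varepsilon}-y,\ \frac1{160(\sigma+\varepsilon)}-y\Big\}.$$
*If also $\sigma>0$ and every $n_i\le dk$, where $d\ge2$, then*
$$\bar T\ge\frac{\ln(4\sigma/\varepsilon)}{80\,d\,\sigma}-y .$$

The objective of [1] is $\bar T+\theta V\sum_in_i$, where $V$ is the price of a chunk and $\theta$ is the tradeoff factor. Every design pays at least $\vartheta=\theta Vrk$ for storage.

**Corollary 2.** *Under the hypotheses of Theorem 2, if $\sigma\ge\max\{\varepsilon,C/k\}$, then*
$$T^*(\sigma)=\Theta\Big(M_k+\frac1\sigma+\frac k{m\varepsilon}\Big).$$
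*If $\sigma=\vartheta^{-1/2}$ meets these conditions, the infimum of latency plus cost is*
$$\vartheta+\Theta\Big(M_k+\sqrt\vartheta+\frac k{m\varepsilon}\Big).$$
*The implied constants depend only on $\gamma$.*

*Proof.* Since $\bar T\ge M_k\ge1$, the terms $-y$ in Theorem 3 cost only a factor $1+y$. This gives the first claim. For the second, apply Theorem 2 at $\sigma=\vartheta^{-1/2}$. Conversely, a design of overhead $\sigma'$ has $\vartheta\sigma'\ge\sqrt\vartheta$ if $\sigma'\ge\sigma$, and $1/(\sigma'+\varepsilon)\ge\sqrt\vartheta/2$ otherwise. $\square$

*Remark 2.* Fix $k$, $\sigma$ and the service distribution. Let $m\to\infty$ with $\varepsilon=1/m$ and $r$ as in Theorem 2. Probabilistic scheduling has latency $\Omega(m)$. Bounded code lengths give $\Omega(\log m)$ under every admissible policy. The optimum is $\Theta(1)$.

### B. Constructing the codes, placement and scheduler

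The nodes receive regular work at load $1-q$, with $q$ of order $\sigma$, which keeps their queues short. They fill the remaining time from pools of deliberately delayed requests. A node that exhausts one pool turns to the next, whose files are rarer but stored more widely. Few nodes reach a high level at the same time, so one delayed request protects many nodes against idleness.

**Parameters.** Let $K$ be a large integer depending only on $\gamma$. Put
$$\Delta=\lceil5K/\sigma\rceil,\qquad q=1/\Delta,\qquad \ell=\lceil k/2\rceil .$$
We take $K$ large enough that $2yq\le1$ and $2\gamma q^2\le1$. Let $s=\lfloor qk/6\rfloor$ if $qk\ge12$, and $s=0$ otherwise. The first case holds whenever $\sigma k\ge72K$.

Until the end of Section IV-C, assume $\varepsilon\le q$. Choose a prime $P\in[2m/k,4m/k]$ and put $L=\lfloor\log_4P\rfloor$. For $0\le l\le L$, set
$$z=\Big\lceil1+\frac{\ln(q/\varepsilon)}{\sqrt P}\Big\rceil,\qquad w_l=4^lz\Delta^2,\qquad p_l=Kq\,8^{-l}.$$

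**Codes and placement.** Split the nodes into halves of sizes $m_1=\lfloor m/2\rfloor$ and $m_2=\lceil m/2\rceil$. Number the nodes of half $h$ as $0,\dots,m_h-1$ around a cycle, and write $h'$ for the other half. A *group* is the set of nodes in one half with a given residue modulo $\ell$.

1. A fraction $((1-q)m_h+qm_{h'})/m$ of the files has *type* $h$. Such a file is stored on a *window* of $k+s$ cyclically consecutive nodes of half $h$.
2. Within each type, a fraction $p_l$ of the files has *level* $l$. The remaining files are *plain*.
3. A level-$l$ file has a label $(a,b)\in\mathbb F_P^2$ with $a\ne0$. It is also stored on each node $j$ of half $h'$ for which $(a\lfloor j/\ell\rfloor+b)\bmod P<4^l$.

Within each type and level, all combinations of window and label occur equally often. All windows also occur equally often among the plain files of a type. This is possible when $r$ is a multiple of
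$$r_0=\Delta^2m\,m_1m_2\,8^LP(P-1)\le Cm^7/\sigma^2,$$
which we also assume for now.

Since $\lfloor j/\ell\rfloor<P$, step 3 adds at most $4^l\ell$ chunks to a file. The overhead is thus at most $s/k+\sum_lp_l4^l\le q/6+2Kq\le\sigma/2$. For distinct nodes $j,j'$ of one group and a uniform level-$l$ label,
$$\mathbb P(j\text{ stores the file})=\frac{4^l}P,\qquad \mathbb P(j\text{ and }j'\text{ store it})=\frac{4^l(4^l-1)}{P(P-1)}.\tag{1}$$

**Gates.** Each type has a first-in-first-out queue, called its gate. Plain requests join it on arrival. If the request at the head of gate $h$ still needs $k'$ reads, it is *released* at exponential rate $(1-q)m_h/k'$. It is then appended to the lists of the first $k'+s$ nodes of its window. An empty gate releases *dummy* requests in the same way, with $k'=k$ and a uniform window.

**Nodes.** At time $i\Delta$, for $i=0,1,\dots$, a *marker* is appended to the list of every node $j\equiv i\pmod\Delta$. Each node processes its list in order:

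- At a request, it starts a read if the request still needs one, and then moves on.
- At a marker placed at time $u$, it starts *fillers*, one after another, until it is free at a time at least $u+2\Delta$.
- If its list is empty, it starts a filler.

A read for a released request is *charged* to the release time. A filler caused by a marker is charged to the marker's time. Any other filler is charged to its starting time.

**Pools.** The level-$l$ *frames* are the intervals $[iw_l,(i+1)w_l)$. The level-$l$ requests of type $h$ that arrive in one such frame form the *pool* of the next frame. This pool is used by half $h'$.

When node $j$ starts a filler charged to time $u$, it *calls* the pools whose frames contain $u$, in the order $l=0,1,\dots,L$, until a call succeeds. At its first call to a pool, $j$ reserves every request there that it stores and that no node of its group has reserved. A call succeeds if $j$ has a reserved request in that pool which it has not yet read. The filler is then a read for that request. If all calls fail, the filler is *wasted*.

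At time $2\Delta$ after a frame ends, the requests of its pool that still need reads join their gate. Each has had at most one read per group, hence at most $\ell$ reads. Every request in a gate therefore has $k'\ge k/3$.

A dummy read or wasted filler is carried out by idling for an independent sample of $X$. The policy is admissible, and the services at each node form a renewal process.

### C. Latency analysis

Let $W_j(t)$ be the time that node $j$ still needs to finish all services charged up to time $t$. It decreases at unit speed and jumps as follows:

- A release adds independent service times at the $k'$ nodes with smallest $W_j$ among its $k'+s$ nodes.
- When $W_j$ reaches zero, a filler is added.
- A marker adds fillers until $W_j\ge2\Delta$.

Let $\mathcal F_t$ record the history of the gates and workloads before time $t$, and the sizes and labels of all pools whose frames have ended by time $t$. It omits the other pools and the windows of unreleased requests. A pool has no influence on gates or workloads until after its frame ends. At release, a window is uniform given this history.

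**Lemma 1.** *In either half, the following hold.*

*(a) The times from release to the start of the last read, summed over releases, have mean at most $C\chi m/(kq)$ per unit time.*

*(b) Let $U=\sum_jW_j$. For each multiple $v$ of $\Delta^2$ we have $U(v)\le Cm/q+\zeta_v$, where the random variables $\zeta_v$ satisfy $\limsup_t t^{-1}\sum_{v\le t}\mathbb E\zeta_v^2\le Ckm$.*

Put $\alpha=q/20$ and $A=Kz/1280$.

**Lemma 2.** *Let $H_j$ count the fillers of node $j$ charged to a level-$0$ frame that starts at time $t$. For every subset $\mathcal T$ of a group,*
$$\mathbb E\Big[\exp\Big(\alpha\sum_{j\in\mathcal T}H_j\Big)\,\Big|\,\mathcal F_t\Big]\le e^{A|\mathcal T|/2}.$$

**Lemma 3.** *Let $\Omega$ count the wasted fillers of one half charged to a level-$L$ frame that starts at time $t>0$. Then $\mathbb E[\Omega^2\mid\mathcal F_t]^{1/2}\le\varepsilon m/(30q^2)$.*

**Lemma 4.** *Let $G$ be the total number of reads needed by the requests in a gate. Then $\langle G\rangle\le C(mz/q+k/\varepsilon)$.*

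The lemmas are proved in Appendices B–E.

*Proof of Theorem 2.* Split the time until a request's last read starts into three parts.

- *Before the gate.* A level-$l$ request spends at most $2w_l+2\Delta\le3w_l$ there. The mean is at most $3\sum_lp_lw_l\le6Kz/q$.
- *In the gate.* A gate holds at most $3G/k$ requests, and $\hat\lambda=\rho m/k\ge3m/(4k)$. By Lemma 4 the mean time is at most $C(z/q+k/(m\varepsilon))$.
- *After release.* By Lemma 1(a) the mean time is at most $C\chi/q$.

For $x\ge1$ we have $\ln x/\sqrt P\le\sqrt{x/P}\le1+x/P$. Taking $x=q/\varepsilon$ gives
$$\frac zq\le\frac3q+\frac1{P\varepsilon}\le\frac C\sigma+\frac k{2m\varepsilon}.$$
Adding $M_k$ proves the bound under our two temporary assumptions.

To remove them, add fewer than $r_0$ fictitious files so that $r_0$ divides the total. For $r\ge2r_0/\varepsilon$, the load stays below $1-\varepsilon/2$. Then add fictitious requests at equal rates for all files, until the load is $1-\min\{\varepsilon/2,q\}$. The scheduler simulates these requests and treats them like real ones.

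The real requests for a file are an independent thinning of all its requests, and at least half the files are real. Restricting to real requests and files therefore at most doubles the mean time to the last start and the overhead. $\square$

## V. Conclusions

A central FCFS queue has an explicit latency bound for heterogeneous files and nodes. In balanced systems of identical nodes with $\rho\ge k/n$, no probabilistic scheduler does better than this bound. For identical nodes and sufficiently many equally popular files, Corollary 2 gives the order of the globally optimal latency–cost tradeoff. Attaining it in large, heavily loaded systems requires a few files to have very long codes.

The constants and the number of files in Theorem 2 are large, and we have not optimized them. The tradeoff for heterogeneous nodes remains open, as does its exact dependence on $k$ when $\sigma<\max\{\varepsilon,C/k\}$.

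## Appendix

We repeatedly use the fact that a nonnegative process started at zero has nonnegative average drift. The moment assumptions make all quantities below integrable on finite time intervals.

### A. Proof of Theorem 1 and Corollary 1

Let $\mathcal A_i$ be the $k_i$ nodes of $\mathcal S_i$ with smallest workload. Put
$$D_i=\max_{j\in\mathcal A_i}W_j,\qquad E_i=\sum_j\pi_{i,j}W_j-\sum_{j\in\mathcal A_i}W_j\ge0 .$$
The drift of $\sum_j\mu_jW_j^2/2$ is at most $-\sum_j\mu_jW_j+\sum_i\lambda_i\sum_{j\in\mathcal A_i}(W_j+y)$. Hence
$$\sum_j(\mu_j-\Lambda_j)\langle W_j\rangle+\sum_i\lambda_i\langle E_i\rangle\le\hat\lambda\bar ky.\tag{2}$$
Each of the $s_i$ unused nodes has workload at least $D_i$, so
$$s_iD_i\le\sum_{j\in\mathcal S_i\setminus\mathcal A_i}W_j=E_i+\sum_{j\in\mathcal S_i}(1-\pi_{i,j})W_j .$$
If $s_i=0$, use $D_i\le\sum_{j\in\mathcal S_i}W_j$ instead. Summing over files gives
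$$\sum_i\lambda_iD_i\le\frac1{s_{\min}}\sum_i\lambda_iE_i+\sum_j\omega_jW_j .$$
Compare this with (2) term by term. Poisson arrivals see time averages, and a request for file $i$ has conditional mean latency at most $D_i+\bar X_i$. Theorem 1 follows.

In the balanced case take $\pi_{i,j}=k/n$ on $\mathcal S_i$. Then $\Lambda_j=\rho$ and $\omega_j=\rho/k$, which gives the first claim of Corollary 1.

Under probabilistic scheduling, node $j$ is an M/G/1 queue with some load $\rho_j$ and mean wait $y\rho_j/(1-\rho_j)$. Consider a request's longest read, breaking ties at random. It is uniform among the $k$ chosen nodes and independent of the workloads. By convexity,
$$\bar T\ge M_k+\frac y{m\rho}\sum_j\frac{\rho_j^2}{1-\rho_j}\ge M_k+\frac{y\rho}{1-\rho}.\qquad\square$$

### B. Proof of Lemma 1

Let $Y$ have density $\mathbb P(X>x)$. Then $\mathbb EY=y$, $\mathbb EY^2=\gamma$, and
$$\mathbb E[f(w+X)-f(w)]=\mathbb Ef'(w+Y).\tag{3}$$
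Let $\nu_j$ be the current rate at which releases choose node $j$. Each node is among the first $k'$ nodes of a released window at rate exactly $1-q$. The chosen nodes have the smallest workloads, so for every nondecreasing $g$,
$$\sum_j\nu_jg(W_j)\le(1-q)\sum_jg(W_j).\tag{4}$$
By the renewal theorem, fillers are charged at average rate at most one per node. Each is added at a workload below $2\Delta$.

**(a)** Put $V_j=(W_j-2\Delta)^+$. By (3), the drift of $\sum_jV_j^2/2$ gives
$$\Big\langle\sum_jV_j\Big\rangle\le\Big\langle\sum_j\nu_jV_j\Big\rangle+2my.\tag{5}$$
By (3) and (4), the drift of $\sum_jV_j^3/3$ gives $q\langle\sum_jV_j^2\rangle\le2y\langle\sum_jV_j\rangle+2m\gamma$. Applying (4) in (5) as well, we obtain
$$\Big\langle\sum_jV_j\Big\rangle\le\frac{2my}q,\qquad\Big\langle\sum_jV_j^2\Big\rangle\le\frac{Cm}{q^2}.\tag{6}$$

Let $D$ be the time from a release to the start of its last read. Releases occur at rate at most $3m/k$.

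Suppose $s\ge1$. Then $s(D-2\Delta)$ is at most the sum of $V_j$ over the $s$ unchosen nodes. Each node is offered requests at rate $(1-q)(1+s/k')\le1+3s/k$. By (5), the mean sum of $D-2\Delta$ per unit time is at most
$$\frac3k\Big\langle\sum_jV_j\Big\rangle+\frac{2my}s\le\frac{Cm}{kq},$$
where we used (6) and $s\ge qk/12$.

If $s=0$, then $D-2\Delta\le\sqrt k/q+(q/\sqrt k)\sum V_j^2$, with the sum over the chosen nodes. Now (4) and (6) give the bound $Cm\sqrt k/(kq)$.

**(b)** Fix $v$. For $0\le u\le v$, set $b=\Delta+q(v-u)/2$ and
$$g_b(x)=\min\{1,(x^+/b)^2\},\qquad f_b(x)=\int_0^xg_b,\qquad\psi(u,w)=f_b(w-2\Delta)-\frac{\gamma w}{b^2}.$$
Direct calculation gives $-\partial_bf_b\le\frac23g_b$, and
$$\mathbb Eg_b(x+Y)\le g_b(x)+\frac{2y\sqrt{g_b(x)}}b+\frac\gamma{b^2}\le\Big(1+\frac q2\Big)g_b(x)+\frac C{qb^2}.$$

Consider $\sum_j\psi(u,W_j(u))$. A filler has mean increment at most $\mathbb Ef_b(X)-\gamma/b^2\le0$. By (3) and (4), the remaining drift is at most
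$$\Big[\frac q3-1+(1-q)\Big(1+\frac q2\Big)\Big]\sum_jg_b(V_j)+\frac{Cm}{qb^2}\le\frac{Cm}{qb^2}.$$
Also $\int_0^vb^{-2}du\le2$ and $\psi(v,w)\ge w/2-3\Delta$. Thus $U(v)\le Cm/q+\zeta_v$, where $\zeta_v$ is twice the martingale part at time $v$.

The second moment of that martingale is at most the expected sum of squared increments of $\sum_j\psi$ at releases and fillers, counting each filler separately. A service $X$ added at node $j$ changes $\psi$ by an amount whose square is at most
$$CX^2\big((1+V_j^2)/b^2+g_b(X)\big).$$
A release adds at most $k$ services, which costs a factor $k$ by Cauchy–Schwarz.

Now fix a service charged to time $u$, and sum over the multiples $v\ge u$ of $\Delta^2$. The corresponding values of $b$ are at least $\Delta$ and are spaced $\Delta/2$ apart. Hence $\sum b^{-2}\le Cq^2$ and $\sum g_b(X)\le C(1+qX)$. The service therefore contributes at most $Ck(1+q^2V_j^2)$ in conditional mean to $\sum_v\mathbb E\zeta_v^2$. Services are charged at average rate at most $2m$, and $V_j=0$ for fillers. So (4) and (6) complete the proof. $\square$

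### C. Proof of Lemma 2

During $[i\Delta,(i+1)\Delta)$, every node $j\equiv i\pmod\Delta$ has $W_j>\Delta$. If $s\ge1$, any $k'+s\ge k/3$ cyclically consecutive nodes include at least $qk/3-2\ge s$ of these. Hence a node with $W_j\le\Delta$ is chosen whenever it is offered a request. This also holds when $s=0$.

First suppose that the nodes of $\mathcal T$ are at cyclic distance at least $k$ from one another. Let $\phi(w)=1+((1-qw)^+)^2\in[1,2]$. Consider
$$\prod_{j\in\mathcal T}\phi(W_j)\,e^{qH_j/4},$$
with $H_j$ counted from the start of the frame. We bound its growth from three sources.

*Releases and the passage of time.* The first $k'$ nodes of a window include at most one node of $\mathcal T$. Work added at other nodes can only lower the product. Since $|\phi'|\le2q$ and $\phi'$ is $2q^2$-Lipschitz, for $w\le\Delta$ we have
$$-\phi'(w)+(1-q)\,\mathbb E\phi'(w+Y)\le2(1+y)q^2 .$$
Nodes with $W_j>\Delta$ contribute nothing. By (3), the relative drift of the product is at most $2(1+y)q^2|\mathcal T|$.

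*Fillers at zero workload.* We have $\mathbb E\phi(X)\le2-2q+2yq^2\le\phi(0)e^{-q/2}$. These fillers do not increase the conditional mean.

*Markers.* A marker adds more than $i$ fillers with probability at most $e^2(\mathbb Ee^{-qX})^i\le e^{2-qi/2}$. It therefore multiplies the conditional mean by at most an absolute constant.

The frame has length $z/q^2$ and contains $z$ markers per node. It follows that
$$\mathbb E\Big[\exp\Big(\frac q4\sum_{j\in\mathcal T}H_j\Big)\,\Big|\,\mathcal F_t\Big]\le e^{C_1z|\mathcal T|},$$
where $C_1$ depends only on $y$.

In a group, each node is at cyclic distance less than $k$ from at most four others. An arbitrary $\mathcal T$ thus splits into five sets of the kind just treated. Hölder's inequality gives the same bound with $q/20$ in place of $q/4$. Take $K\ge2560C_1$. $\square$

### D. Proof of Lemma 3

Fix a group, which has at most $P$ nodes. Take $K$ large enough that $A\ge20$. A frame of level $l\ge1$ is *crowded* if more than $P/(2\cdot4^l)$ nodes of the group call its pool. A frame is *clear* if neither it nor any frame inside it is crowded.

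For a level-$l$ frame $I$ inside the given level-$L$ frame, let $H_j(I)$ count the calls of node $j$ to its pool. Let $O_j(I)$ count those that fail. Write $\mathbb E_I$ for expectation given $\mathcal F$ at the start of $I$. We claim that for every subset $\mathcal T$ of the group,
$$\mathbb E_I\Big[\mathbf 1_{\{I\text{ clear}\}}\prod_{j\in\mathcal T}\mathbf 1_{\{O_j(I)>0\}}e^{\alpha O_j(I)}\Big]\le\delta_l^{|\mathcal T|},\qquad\delta_l=e^{-2^lA/2}.\tag{7}$$

We use induction on $l$, and first show
$$\mathbb E_I\Big[\mathbf 1_{\{\text{all proper subframes of }I\text{ are clear}\}}\exp\Big(\alpha\sum_{j\in\mathcal T}H_j(I)\Big)\Big]\le e^{A|\mathcal T|/2}.\tag{8}$$
For $l=0$ this is Lemma 2. For $l\ge1$, $H_j(I)$ is the sum of $O_j$ over the four subframes of level $l-1$. Use $e^{\alpha O_j}\le1+\mathbf 1_{\{O_j>0\}}e^{\alpha O_j}$ and expand the product over $\mathcal T$. By (7) at level $l-1$, each subframe contributes a conditional factor of at most $2^{|\mathcal T|}$. Successive conditioning gives $16^{|\mathcal T|}$, which proves (8).

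Now condition also on the workloads during $I$ and on the lower-level pools inside $I$. These determine the calls to the pool of $I$, their order, and whether $I$ is clear. The pool itself is independent of them. It has independent uniform labels and a Poisson size of mean $\lambda^{(h)}p_lw_l$, where
$$\lambda^{(h)}=\frac{\rho\,((1-q)m_h+qm_{h'})}k\ge\frac m{4k}\ge\frac P{16}$$
is the request rate of its type.

Each request is reserved by the first caller in the group that stores it. The numbers $B_j$ reserved by the callers are therefore independent Poisson variables. Suppose $I$ is not crowded. By (1) and a union bound over earlier callers, a request goes to a given caller with probability at least $4^l/(2P)$. At level $0$ this holds for any number of callers. Hence
$$\mathbb EB_j\ge\frac{2^lKz}{32q},\qquad\mathbb Ee^{-\alpha B_j}\le e^{-\alpha\mathbb EB_j/2}\le e^{-2^lA}.$$
If $O_j(I)>0$, then $j$ is a caller and $O_j(I)=H_j(I)-B_j$. With (8), the left side of (7) is at most $e^{(A/2-2^lA)|\mathcal T|}\le\delta_l^{|\mathcal T|}$. This proves (7).

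Next we bound the chance of crowding. Put $x=A\sqrt P$. Suppose a level-$(l+1)$ frame is crowded while its four subframes are clear. Then in one subframe at least $i=\lceil P/(32\cdot4^l)\rceil$ nodes have a failed call. By (7), this has probability at most
$$4\binom Pi\delta_l^{\,i}\le4\,(32e\,4^l\delta_l)^i\le4e^{-2^lAi/4}\le4e^{-x/128},$$
where the last step uses $2^l\le\sqrt P$.

The level-$L$ frame contains at most $P/3$ frames of positive level, and $\delta_L\le e^{-x/4}$. So node $j$ wastes a filler in it with conditional probability at most $2Pe^{-x/128}$.

Let $H$ count all fillers of $j$ charged to this frame. Applying Lemma 2 to its at most $P$ level-$0$ frames gives $\mathbb E[e^{\alpha H}\mid\mathcal F_t]\le e^{PA/2}$. The conditional $L^4$ norm of $H$ is therefore at most $PA/\alpha$. The Cauchy–Schwarz and Minkowski inequalities give
$$\mathbb E[\Omega^2\mid\mathcal F_t]^{1/2}\le m\,\frac{20PA}q\,(2P)^{1/4}e^{-x/512}\le\frac{24m}q\,x^{5/2}e^{-x/512}.$$
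Finally, $x\ge(K/1280)(1+\ln(q/\varepsilon))$. For $K$ above an absolute constant, the right side is at most $\varepsilon m/(30q^2)$. $\square$

### E. Proof of Lemma 4

We use the following form of Kingman's bound. Let $\xi$ be a martingale of finite variation with $\mathbb E\xi(t)^2\le(\kappa+o(1))t$, and let $Z(t)=\sup_{u\le t}[\xi(t)-\xi(u)-c(t-u)]$. Then
$$\langle Z\rangle\le\kappa/(2c).\tag{9}$$
This follows by taking expectations in $Z(t)^2\le2\int_0^tZ(u-)\,d\xi(u)-2c\int_0^tZ(u)\,du+[\xi]_t$.

Fix gate $h$ and a time $t$. For $u\le t$, define:

- $N(u)$: the number of type-$h$ requests that are plain and arrive in $(u,t]$, or have some level $l$ and arrive in $(u-3w_l,t]$;
- $R(u)$: the number of reads released by gate $h$ in $(u,t]$, including dummy reads;
- $H(u)$ and $\Omega(u)$: the numbers of fillers and of wasted fillers of half $h'$ charged to $(u,t]$.

Let $u$ be the time of the gate's last dummy release, or $0$ if there is none. The gate is empty at time $u$, and all later releases are real. The reads in the gate at time $t$, those released in $(u,t]$, and those done by fillers charged to $(u,t]$ are distinct. All belong to requests counted by $N(u)$. Thus
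$$G(t)\le kN(u)-R(u)-H(u)+\Omega(u).$$
Put $c=\varepsilon m/15$. Since $k\lambda^{(h)}-(1-q)m_h-qm_{h'}\le-5c$, we get $G\le Z_1+Z_2+Z_3+Z_4$, where
$$\begin{aligned}
Z_1&=\sup_{u\le t}\,[kN(u)-(k\lambda^{(h)}+c)(t-u)],\\
Z_2&=\sup_{u\le t}\,[((1-q)m_h-c)(t-u)-R(u)],\\
Z_3&=\sup_{u\le t}\,[(qm_{h'}-2c)(t-u)-H(u)],\\
Z_4&=\sup_{u\le t}\,[\Omega(u)-c(t-u)].
\end{aligned}$$

*Arrivals.* Extend the arrival processes to negative times, which only increases $N$. As a function of $t-u$, $N$ is then a Poisson process of rate $\lambda^{(h)}$ plus an initial count of mean $3\lambda^{(h)}\sum_lp_lw_l$. The Pollaczek–Khinchine formula gives $\mathbb EZ_1\le6Kmz/q+km/(2c)$.

*Releases.* Reads are released at mean rate $(1-q)m_h$, in batches of at most $k$. By (9), $\langle Z_2\rangle\le km/(2c)$.

*Fillers.* Let $U$ be the total workload of half $h'$. Its nodes are always serving, so for $v\le t$,
$$U(t)-U(v)=H(v)-qm_{h'}(t-v)+\xi(t)-\xi(v).$$
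Here $\xi$ is the compensated released work plus the sum of $X-1$ over fillers. It satisfies the hypothesis of (9) with $\kappa=Ckm$.

Given $u$, let $v$ be the first multiple of $\Delta^2$ after $u$. Use $H(u)\ge H(v)$ if $v\le t$, and $H(u)\ge0$ otherwise. Lemma 1(b) then gives
$$Z_3\le\frac{Cm}q+\sup_{v\le t}[\xi(t)-\xi(v)-c(t-v)]+\sum_{v\le t}\big(\zeta_v-c(t-v)\big)^+,$$
where the sum is over multiples of $\Delta^2$. Each summand has integral at most $\zeta_v^2/(2c)$ over $t\ge v$. Hence $\langle Z_3\rangle\le Cm/q+Ckm/c$.

*Waste.* Let $\Omega_i$ be the waste in the $i$th level-$L$ frame. Define $J_0=0$ and
$$Q_i=(J_i-cw_L)^+,\qquad J_{i+1}=\Omega_{i+1}+Q_i .$$
During frame $i+1$ we have $Z_4\le\Omega_{i+1}+J_i$. Put $\eta=\varepsilon m/(30q^2)$, so that $\eta\le cw_L/2$ and $\eta\le m/q$. For $i\ge1$, Lemma 3 gives
$$\mathbb EJ_{i+1}^2\le\mathbb EQ_i^2+cw_L\,\mathbb EQ_i+\eta^2\le\mathbb EJ_i^2-cw_L\,\mathbb EQ_i+\eta^2 .$$
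The long-run mean of $Q_i$ is thus at most $\eta/2$, and $\langle Z_4\rangle\le3\eta\le3m/q$.

Adding the four bounds proves the lemma. $\square$

### F. Proof of Theorem 3

We saw in Section II that $\bar T\ge M_k$. Assume $\bar T<\infty$, and let $Z$ be the total remaining work.

Unstarted reads have mean length one. Each started read contributes at most $X^2/2$ to the time integral of residual work. Therefore $\langle Z\rangle\le k\hat\lambda(\bar T+y)=m\rho(\bar T+y)$. On the other hand, $Z$ is at least the workload of a single server of speed $m$ fed by the same requests. The Pollaczek–Khinchine formula gives $\langle Z\rangle\ge\rho k/(2\varepsilon)$. Hence $\bar T\ge k/(2m\varepsilon)-y$.

Since $\langle Z\rangle$ is bounded and $Z$ falls at speed at most $m$, we also have $\mathbb EZ(t)=o(t)$. Pass to a sequence of horizons along which all averages below converge.

Fix $d\ge2$, and call a file *short* if $n_i\le dk$. At most a fraction $\sigma$ of the files is not short. Let $a_j$ be the request rate of the short files stored on node $j$. Let $\rho_j\le a_j$ be the fraction of time that $j$ spends reading them. Conservation of work gives
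$$\frac1m\sum_j(a_j-\rho_j)\le\sigma,\qquad\tilde\varepsilon:=\frac1m\sum_j(1-\rho_j)\le\varepsilon+\sigma,$$
and $\tilde\varepsilon=\varepsilon$ if all files are short. Fix a positive $u\ge\sigma$. By Markov's inequality, at least $m/2$ nodes satisfy both $a_j\le1+4u$ and $1-\rho_j\le4\tilde\varepsilon$.

Take such a node. Let $N_j$ count the requests for short files that are eligible at $j$. Let $R_j$ be the residual time of its current read if that read is for a short file, and zero otherwise. Put
$$\beta=40u,\qquad\tau=\mathbb Ee^{-\beta X}\ge e^{-\beta},\qquad f=\tau^{N_j}e^{-\beta R_j}\in(0,1].$$
The process $f$ changes as follows:

- It grows at rate $\beta f$ while $j$ reads a short file.
- Arrivals multiply it by $\tau$ at rate $a_j$.
- The start of a read at $j$ preserves its conditional mean.
- Reads started at other nodes can only increase it.

Since $f$ is bounded, $\beta\langle f\rangle-\beta(1-\rho_j)\le a_j(1-\tau)\langle f\rangle$. Also $(1-\tau)/\beta\le(1-e^{-\beta})/\beta\le2/(2+\beta)$. Together these give
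$$\langle f\rangle\le\frac{\tilde\varepsilon\,(1+20u)}{4u}.$$
Jensen's inequality gives $\langle f\rangle\ge\exp(-\beta\langle N_j+R_j\rangle)$, so
$$\langle N_j+R_j\rangle\ge\frac{\ln(4u/\tilde\varepsilon)}{40u}-\frac12 .$$

A request is counted in at most $dk$ of the $N_j$. Hence $\sum_j\langle N_j+R_j\rangle\le m(d\bar T+y)$. Summing over the selected nodes and using $y\ge1/2$ and $d\ge2$, we obtain
$$\bar T\ge\frac{\ln(4u/\tilde\varepsilon)}{80\,d\,u}-y .$$
For an arbitrary design, take $d=2$ and $u=\sigma+\varepsilon$. If all files are short, take $u=\sigma$. $\square$
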